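# Unreciprocated neighbor probabilities: optimal rates in finite and infinite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X_1,\dots,X_n$ be i.i.d. with a continuous density on $\mathbb R^d$. Given that $X_2$ is among the $k$ nearest neighbors of $X_1$, consider the probability that $X_1$ is not among those of $X_2$. Schilling (1986) showed that the large-sample limit of this probability tends to zero with $k$, and found the rate $k^{-1/2}$ in the infinite-dimensional case. We determine, up to constant factors, its infimum over all densities for large $k$ and $n\ge k^2$. The density may depend on $n$ and $k$. In fixed dimension the infimum has order $k^{-3/4}(\log_jk)^{1/4}$, where $\log_j$ is the $j$-fold iterated logarithm and $3\cdot2^{j-1}\le d+1<3\cdot2^j$. The order therefore changes exactly at $d=2,5,11,23,\dots$. When the dimension is unrestricted, the order is $k^{-3/4}$. On average over $K\le k\le2K$, with $K$ large and $n\ge16K$, no density improves on the order $K^{-1/2}$.

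MUTUAL NEAREST NEIGHBORS; EXTREMAL DISTRIBUTIONS; GEOMETRIC PROBABILITY

## 1. Introduction and motivation

Graph-based methods of clustering often begin by joining each observation to its $k$ nearest neighbors. This relation is not symmetric, so the one-sided edges must be either kept or discarded, and the choice affects the resulting procedure (Maier et al. (2009)). It is natural to ask how nearly symmetric the relation can be in a random sample.

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbb R^d$, and write $R_{il}=r$ when $X_l$ is the $r$th nearest neighbor of $X_i$ in Euclidean distance. The expected number of the $k$ nearest neighbors of $X_1$ that do not reciprocate is
$$A_k=A_k(f,n)=(n-1)P(R_{12}\le k<R_{21}).$$
If $\bar p_{1,k}$ denotes the average of the mutual neighbor probabilities $P(R_{12}=r,R_{21}=s)$ over $r,s\le k$, then
$$A_k/k=1-k(n-1)\bar p_{1,k}.$$

Schilling (1986) studied this quantity for fixed continuous $f$ as $n\to\infty$. The limit does not depend on $f$, and his Theorem 4.2 states that it tends to zero with $k$. Letting $d\to\infty$ before $k$, he obtained the asymptotic value $(\pi k)^{-1/2}$. He also observed that neighbor probabilities change little with the dimension.

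We ask how far this rate can be improved when $f$ is chosen with knowledge of $n$ and $k$. Put $\lambda_0=k$ and $\lambda_i=\log\lambda_{i-1}$. Our main result, contained in Theorems 3.1 and 3.2, is that for large $k$ and all $n\ge k^2$,
$$\inf_f A_k(f,n)\asymp(k\lambda_j)^{1/4},\qquad 3\cdot2^{j-1}\le d+1<3\cdot2^j. \tag{1.1}$$
The infimum is over continuous densities on $\mathbb R^d$. The implied constants, and the meaning of "large", depend only on $d$. Table 1 lists the first cases.

TABLE 1. Order of the least possible value of $A_k/k$, for large $k$ and $n\ge k^2$

| $d$ | order |
|---|---|
| 1 | $k^{-1/2}$ |
| 2–4 | $k^{-3/4}(\log k)^{1/4}$ |
| 5–10 | $k^{-3/4}(\log\log k)^{1/4}$ |
| 11–22 | $k^{-3/4}(\log\log\log k)^{1/4}$ |
| unrestricted | $k^{-3/4}$ |

The exponent has an informal explanation. Suppose that the sample falls on well separated circles, each holding slightly more than $k$ points. A point then chooses all the others on its circle except the few farthest. Because the counts fluctuate, "few" must be at least of order $\sqrt k$, and the square-root law applied to the excluded points leaves about $k^{1/4}$ disagreements. The logarithm pays for the risk that a circle holds too few points. Additional dimensions allow this cost to be reduced, by one further logarithm for each doubling of $d+1$.

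Section 2 estimates the probability that a given pair is one-sided. Section 3 proves both halves of (1.1). Section 4 treats unrestricted dimension and shows that Schilling's rate is optimal on average over $k$. Earlier work, and the corresponding question for shared neighbors, are discussed in Section 5.

## 2. Unreciprocated neighbor probabilities

Throughout Sections 2–4, $k$ is large and $n\ge8k$. The letters $c,C$ denote positive constants which may change from line to line. They are absolute except in Section 3, where they may depend on $d$ and $j$.

Let $\mu$ be the law of $X_1$, and put
$$N=n-2,\qquad \nu=N\mu,\qquad M=\mu\otimes\nu.$$
Note that $M$ is symmetric. For a pair $(x,y)$, let $S$ and $\bar S$ be the open balls of radius $\|x-y\|$ about $x$ and $y$, and define
$$u=u(x,y)=\nu(S),\qquad v=u(y,x)=\nu(\bar S),\qquad \Delta=\nu(S\triangle\bar S)\ge|u-v|.$$
When $\mu$ has a density, $u(x,\cdot)$ carries $\nu$ to Lebesgue measure on $[0,N]$ for each $x$. We say that the pair *meets* an interval $I$ if the closed interval with endpoints $u,v$ intersects $I$.

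Let $Z,\bar Z$ count the points among $X_3,\dots,X_n$ that lie in $S,\bar S$. Let $\psi=\psi_k(x,y)$ be the probability that exactly one of $Z,\bar Z$ is less than $k$. By symmetry,
$$A_k=\frac{n-1}{2N}\int\psi\,dM. \tag{2.1}$$

Write $a,b,\bar b$ for the $\nu$-masses of $S\cap\bar S$, $S\setminus\bar S$, $\bar S\setminus S$, and $Y_0,Y,\bar Y$ for the corresponding counts. We compare these counts with independent Poisson variables. If $\Pi_\lambda$ is Poisson with mean $\lambda\ge1$, Stirling's formula gives $\max_tP(\Pi_\lambda=t)\le C\lambda^{-1/2}$. For integers $t$ with $|t-\lambda|\le\lambda/2$, it gives
$$c\lambda^{-1/2}e^{-C(t-\lambda)^2/\lambda}\le P(\Pi_\lambda=t)\le C\lambda^{-1/2}e^{-c(t-\lambda)^2/\lambda}. \tag{2.2}$$
The probability of an outcome of $(Y_0,Y,\bar Y)$ with total $t$ equals its Poisson counterpart multiplied by
$$P(\Pi_{N-\lambda}=N-t)/P(\Pi_N=N),\qquad\lambda=a+b+\bar b. \tag{2.3}$$
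If $\lambda\le3k$, this factor is at most $C$. If also $|t-\lambda|=O(s\sqrt k)$ with $1\le s\le\sqrt{\log k}$, it is at least $ce^{-Cs^2}$.

**Lemma 2.1.** *Let $1\le s\le\sqrt{\log k}$. If a pair meets $[k-s\sqrt k,k+s\sqrt k]$ and has $\Delta\ge1$, then*
$$\psi\ge ce^{-C_0s^2}\min\Big\{1,\frac{\sqrt\Delta+|u-v|}{\sqrt k}\Big\},$$
*where $C_0$ is an absolute constant.*

*Proof.* Assume $u\le v$. We bound the probability that $Y_0+Y<k\le Y_0+\bar Y$. This probability can only decrease if $\bar b$ is decreased or $b$ is increased. By such changes, bring $v$ down to $k+2s\sqrt k$ if it is larger, and $u$ up to $k-2s\sqrt k$ if it is smaller. If either change is made, then $v-u\ge\sqrt k$ afterwards, so the minimum in the statement still equals 1.

We may therefore assume $|u-k|,|v-k|\le2s\sqrt k$. In all outcomes used below, each count is within $O(s\sqrt k)$ of its mean. By (2.3), we may treat the counts as independent Poisson variables.

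Suppose $a\ge k/2$. Since $\bar b\ge\Delta/2\ge1/2$, the event
$$b-C\sqrt k\le Y\le b,\qquad \bar b+\sqrt{\bar b}\le\bar Y\le\bar b+C\sqrt k$$
has probability at least $c$. On this event, the range $k-\bar Y\le Y_0<k-Y$ contains at least $v-u+\sqrt{\Delta/2}$ integers. By (2.2), each has probability at least $ck^{-1/2}e^{-Cs^2}$.

Suppose $a<k/2$. Then $b,\bar b\in[k/3,2k]$, and the event
$$|Y_0-a|\le\sqrt k,\qquad b-Y\in[4s\sqrt k,5s\sqrt k],\qquad\bar Y-\bar b\in[4s\sqrt k,5s\sqrt k]$$
has probability at least $ce^{-Cs^2}$. It implies $Z<k\le\bar Z$. ∎

**Lemma 2.2.** *There is an absolute constant $c_0>0$ such that, if $u=v$, $|u-k|\le k^{2/3}$ and $\Delta\le k^{2/3}$, then*
$$\psi\le C\sqrt\Delta\,\chi(u)+k^{-2},\qquad\text{where }\chi(u)=k^{-1/2}e^{-c_0(u-k)^2/k}.$$
*This does not require $\mu$ to have a density.*

*Proof.* By (2.3), it suffices to consider Poisson counts. Here $b=\bar b=\Delta/2$. The variable $V=|Y-b|+|\bar Y-b|$ satisfies $EV\le\sqrt{2\Delta}$, and $P(V>\sqrt k)\le4\exp(-ck^{1/3})$ by Bernstein's inequality.

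Given $Y,\bar Y$ with $V\le\sqrt k$, the pair is one-sided for at most $V$ values of $Y_0$. All of them are within $\sqrt k$ of $k-b=a+(k-u)$. By (2.2), each has probability at most $C\chi(u)$ if $c_0$ is small enough. ∎

Fix $B\ge2$ with $c_0B^2\ge2$, and put
$$L_i=B\sqrt{k\lambda_i},\qquad L=L_1.$$
We shall use the elementary estimate
$$\int_{|u-k|\ge t}\sqrt{D+|u-k|}\,\chi(u)\,du\le C\sqrt D\,e^{-c_0t^2/2k}\qquad(D\ge\sqrt k,\ t\ge0). \tag{2.4}$$

Our examples consist of many copies of a single measure. A *cluster* is a compactly supported measure $\nu_0$ of mass at most $2k$, together with radii $\rho_-<\rho_+$, having the following two properties.

(i) For $r\in[\rho_-,\rho_+]$, all open and closed balls of radius $r$ centered in the support have the same mass $F(r)$. Moreover $F(\rho_\pm)=k\pm L$.

(ii) Every pair of support points at a distance in $[\rho_-,\rho_+]$ has $\Delta\le k^{2/3}$.

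Here $u$ and $\Delta$ are computed from $\nu_0$. The pairs in (ii) are called *critical*. For fixed $x$, the map $u(x,\cdot)$ carries the mass of the critical partners of $x$ to Lebesgue measure on $[k-L,k+L]$. Define
$$H(\nu_0)=\sup_x\int_{(x,y)\text{ critical}}\sqrt\Delta\,\chi(u)\,\nu_0(dy).$$

**Lemma 2.3.** *If $\nu_0$ is a cluster in $\mathbb R^d$ and $n\ge k^2$, then some continuous density on $\mathbb R^d$ has $A_k\le C(1+H(\nu_0))$.*

*Proof.* Form a measure $\nu$ of mass $N$ from as many translates of $\nu_0$ as possible, placing the remaining mass, which is less than $2k$, at a single point. Separate these pieces by more than $\rho_+$. Draw a sample from $\nu/N$ and add independent Gaussian noise to each point. The resulting law has a continuous density.

As the noise tends to zero, all strict inequalities between interpoint distances are preserved with probability tending to one. On this event we count the unreciprocated neighbors of $X_1$, describing points by their positions before the noise.

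The probability that $X_1$ lies in the remainder, or has fewer than $k$ other points within distance $\rho_+$, is at most $2k/N+1/k$ by Chernoff's bound. This case contributes $O(1)$.

Otherwise all $k$ neighbors are within distance $\rho_+$. A neighbor at distance less than $\rho_-$ can fail to reciprocate only if it has $k$ further points within distance $\rho_-$. That has conditional probability at most $1/k$, so these neighbors also contribute $O(1)$.

Finally, ties at critical distances have probability zero, and critical pairs have $u=v$. By Lemma 2.2 they contribute at most $C(1+H(\nu_0))$. ∎

## 3. Finite-dimensional values

### 3.1. The lower bound

The proof shows that an unusually small value of $A_k$ forces the existence of two nearly coincident, nearly regular simplices. Each has edges longer than the adjoining distances to the other simplex, and this requires many dimensions.

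**Theorem 3.1.** *Let $j\ge0$ and $d<3\cdot2^j-1$. For all large $k$, all $n\ge8k$ and every density on $\mathbb R^d$,*
$$A_k\ge c(k\lambda_j)^{1/4}.$$

*Proof.* Suppose instead that $A_k=o((k\lambda_j)^{1/4})$ along a sequence of triples $(k,n,f)$ with $k\to\infty$. Put $m=2^{j+1}$. We show that $d\ge3m/2-1$, which is a contradiction.

*Step 1: consequences for pairs.* Choose $\delta>0$ with $m\delta\le1$ and $C_0m^2\delta^2\le1/10$. Set
$$W_0=k,\qquad W_i=\delta\sqrt{k\lambda_i}\quad(1\le i\le j),\qquad W_{j+1}=\sqrt k.$$
Thus $W_i=o(W_{i-1})$. For $1\le i\le j+1$, let $J_i=[k,k+mW_i]$, and apply Lemma 2.1 with $s=mW_i/\sqrt k$.

The factor $e^{C_0s^2}$ is at most $\lambda_{i-1}^{1/10}$ when $i\le j$, and is bounded when $i=j+1$. In both cases $e^{C_0s^2}(k\lambda_j)^{1/4}=O(\sqrt{W_{i-1}})$. Hence (2.1) gives
$$\int_{\text{meets }J_i,\ \Delta\ge1}\min\{\sqrt k,\ \sqrt\Delta+|u-v|\}\,dM=o\big(\sqrt{kW_{i-1}}\big).$$
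If $\gamma\to0$ sufficiently slowly, Markov's inequality yields
$$M\{\text{meets }J_i,\ \Delta>\gamma W_{i-1}\}=o(\sqrt k) \tag{3.1}$$
and
$$M\{\text{meets }J_1,\ |u-v|>\gamma\sqrt k\}=o(\sqrt k).$$
Since $M\{\tau-\gamma\sqrt k\le u\le\tau\}\le\gamma\sqrt k$, it follows that
$$\sup_{\tau\in J_1}M\{u\le\tau<v\}=o(\sqrt k). \tag{3.2}$$

*Step 2: a random tree.* A *branch* is the following tree on $\{0,\dots,m-1\}$. If $2^{i-1}\le t<2^i$, join $t$ to its parent $t-2^{i-1}$ by an edge of *level* $i$. To this edge assign
$$\tau_t=k+(m-t)W_i,\qquad I_t=(\tau_t,\tau_t+W_i]\subset J_i,$$
and the kernel
$$K_t(x,y)=W_i^{-1}\mathbf 1\{u,v\in I_t,\ \Delta\le\gamma W_{i-1}\}.$$
The intervals $I_t$ are disjoint, lie above $k$, and move to the left as $t$ increases. Also put $K_0(x,y)=k^{-1}\mathbf 1\{u,v\le k\}$. Each kernel is symmetric and satisfies
$$\int K_t(x,y)\,\nu(dy)\le1,\qquad\int K_t\,dM=1-o(1),$$
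the second relation following from (3.1) and (3.2).

Fix $\varepsilon\in(0,1/2)$. Choose $G$ so that among any $G$ ordered $m$-tuples of points in the unit ball of $\mathbb R^d$, two have corresponding entries within distance $\varepsilon$. Take $G$ branches, and join vertex 0 of each to a new vertex $*$ by an edge of level 0 with kernel $K_0$.

Give the vertices $p$ positions $x_p$ according to the measure
$$\mathbf P=N^{-1}\prod_{\text{edges }pq}K_{pq}(x_p,x_q)\prod_p\nu(dx_p),$$
where $K_{pq}$ is the kernel of the edge. Every one-vertex marginal is at most $\mu$, and the same holds for any subtree. Adding a leaf therefore loses at most $1-\int K_t\,dM=o(1)$ of the mass. So $\mathbf P$ has total mass $1-o(1)$.

Suppose that the path from $p$ to $q$ contains an edge of level $l$. Bound the kernel of that edge by $1/W_l$, delete the edge, and integrate out leaves other than $p,q$ successively. This shows that the law of $(x_p,x_q)$ is at most $M/W_l$. In the same way, if the path from an edge $pp'$ to a vertex $q$ contains an edge of level $l$, the law of $(x_p,x_{p'},x_q)$ is at most $(K_{pp'}M)\otimes\nu/W_l$.

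Outside a set of $\mathbf P$-measure $o(1)$, the positions are therefore distinct and have the following properties.

(a) For all $p\ne q$ and $\tau\in\{k,\tau_1,\dots,\tau_{m-1}\}$, we have $u(x_p,x_q)\le\tau$ if and only if $u(x_q,x_p)\le\tau$.

(b) If the path from an edge $pp'$ of level $i$ to a vertex $q$ contains an edge of level less than $i$, then $x_q$ lies in both or in neither of the balls $S,\bar S$ of $(x_p,x_{p'})$.

(c) If the path from $p$ to $q$ contains an edge of level 0, then $u(x_p,x_q)\notin J_1$.

Indeed, each instance of (a) fails with measure $o(1)$ by (3.2). Each instance of (b) fails with measure at most $\gamma$, and each instance of (c) with measure at most $mW_1/k$. The number of instances does not depend on $k$. Fix a large $k$ and a configuration with these properties.

*Step 3: points within a branch are far apart.* We claim that in each branch
$$u(x_t,x_q)>\tau_t\quad\text{and}\quad u(x_q,x_t)>\tau_t\qquad(0\le q<t<m). \tag{3.3}$$
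By (a), it suffices to prove the first inequality. We use induction on $t$. Let $p$ be the parent of $t$, and let $i$ be the level of the edge $pt$. The case $q=p$ follows from the definition of $K_t$.

If $q\ne p$, the induction hypothesis gives
$$u(x_p,x_q)>\tau_{t-1}\ge u(x_p,x_t).$$
Hence $\|x_p-x_q\|>\|x_p-x_t\|$. The path from $p$ to $q$ contains an edge of level less than $i$, because the edges of level $i$ attach distinct leaves to distinct vertices of the subtree $\{0,\dots,2^{i-1}-1\}$. By (b), $\|x_t-x_q\|\ge\|x_t-x_p\|$. Thus $u(x_t,x_q)\ge u(x_t,x_p)>\tau_t$, proving (3.3).

*Step 4: two close branches.* Call two vertices $p,q$ *linked* if $u(x_p,x_q)\le k$. This relation is symmetric by (a). No two vertices of the same branch are linked, by (3.3).

A vertex $q$ outside a branch is linked either to all of the branch or to none of it. To see this, let $pp'$ be an edge of the branch, with $p$ linked to $q$. Then $\|x_p-x_q\|<\|x_p-x_{p'}\|$. By (b),
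$$u(x_{p'},x_q)\le u(x_{p'},x_p)\le k+mW_1,$$
and (c) shows that $p'$ is linked to $q$. In particular, $*$ is linked to every other vertex.

Let $\rho(x)$ be the largest radius of a ball about $x$ having $\nu$-mass $k$. The function $\rho$ is 1-Lipschitz, and $u(x,y)\le k$ if and only if $\|x-y\|\le\rho(x)$. Translate and rescale so that $x_*=0$ and $\rho(0)=1$. All positions then lie in the unit ball, and
$$\rho(x_p)\ge\max\{\|x_p\|,\,1-\|x_p\|\}\ge\tfrac12.$$

By the choice of $G$, two branches have positions $(y_t)$ and $(y_t')$ with $\|y_t-y_t'\|\le\varepsilon$ for all $t$. Corresponding vertices are linked, since $\varepsilon<1/2$. Hence every vertex of one branch is linked to every vertex of the other. For $q\ne t$ we obtain
$$\|y_q-y_t'\|\le\rho(y_q)<\|y_q-y_t\|,\qquad\|y_q'-y_t\|\le\rho(y_q')<\|y_q'-y_t'\|. \tag{3.4}$$

*Step 5: counting dimensions.* Such a configuration exists for every $\varepsilon$. Let $\varepsilon\to0$ along a subsequence on which
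$$y_t,\ y_t'\to z_t,\qquad\rho(y_t)\to r_t\ge\tfrac12,\qquad\frac{y_t'-y_t}{\|y_t'-y_t\|}\to\xi_t.$$
By (3.4), $\|z_q-z_t\|=r_q=r_t$ for $q\ne t$. So the $z_t$ form a regular simplex of dimension $m-1$. Also, (3.4) implies
$$\big\langle y_t'-y_t,\ y_q-\tfrac12(y_t+y_t')\big\rangle>0>\big\langle y_t'-y_t,\ y_q'-\tfrac12(y_t+y_t')\big\rangle.$$
Normalizing and passing to the limit gives $\langle\xi_t,z_q-z_t\rangle=0$. Subtracting the two expressions first, and then normalizing, gives $\langle\xi_t,\xi_q\rangle\le0$.

Thus the $m$ unit vectors $\xi_t$ lie in a space of dimension $d-m+1$ and have pairwise non-positive inner products. A space of dimension $D$ contains at most $2D$ such vectors (Rankin (1955)). Therefore $m\le2(d-m+1)$, that is, $d\ge3m/2-1$. ∎

### 3.2. Densities attaining the bound

**Theorem 3.2.** *Let $j\ge0$ and $d\ge3\cdot2^{j-1}-1$. For all large $k$ and all $n\ge k^2$, some continuous density on $\mathbb R^d$ has*
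$$A_k\le C(k\lambda_j)^{1/4}.$$

*Proof for $j=0$.* Take the uniform law on $[0,1]$, and integrate $P(Z<k\le\bar Z)$ against $M$. By binomial tail bounds, the pairs with $u\ge k$ contribute $O(\sqrt k)$, as do those with $v\le k$. If $u<k<v$, then $S\not\subset[0,1]$, so $x$ is within $k/N$ of an endpoint. These pairs have measure at most $2k^2/N$. Hence $A_k\le C\sqrt k$. Embed the interval in $\mathbb R^d$ and add sufficiently small Gaussian noise.

*Proof for $j=1$.* The uniform measure of mass $k+L$ on a circle is a cluster. The mass outside either ball of a pair is $k+L-u$, so $\Delta\le2(L+|u-k|)$. By (2.4), $H\le C\sqrt L$, and Lemma 2.3 applies.

*Proof for $j\ge2$.* Now put $m=2^j$. It suffices to construct a cluster in $\mathbb R^{3m/2-1}$ with $H\le C\sqrt{L_j}$. The cluster consists of $T$ groups of $m$ circles, each circle carrying uniform mass $\omega$. Since $L=o(k)$, we can choose an integer $T$ and $\omega\in[2L,4L]$ with
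$$Tm\omega=k+\tfrac12m\omega+\sum_{i=2}^jL_i. \tag{3.5}$$

*Step 1: the required distances.* Label the circles of a group by $\alpha\in\{0,1\}^j$. The *level* of two distinct labels is the first coordinate in which they differ. The first two coordinates divide the labels into four *quarters*. Two quarters are *opposite* if both of these coordinates differ, and *adjacent* if exactly one does. Labels in opposite quarters are also called opposite.

For $2\le i\le j$, define $\phi_i\in(0,\pi)$ by $2^{j-i}\omega\phi_i/\pi=L_i$. Put
$$\sigma_1(\phi)=3+\cos\phi,\qquad\sigma_i(\phi)=\kappa_i(\cos\phi-\cos\phi_i),$$
$$g_i(\tau)=\frac{2^{j-i}\omega}{2\pi}\,\big|\{\phi\in[-\pi,\pi]:\sigma_i(\phi)\ge\tau\}\big|.$$
For any $\kappa_i>0$, the function $g_i$ is continuous and non-increasing, with $g_i(0)=L_i$. Take $\kappa_1=\kappa_2=1$, and choose $\kappa_{i+1}\in(0,\kappa_i]$ successively so that
$$g_i(-2\kappa_{i+1})-g_i(2\kappa_{i+1})\le1\qquad(2\le i<j). \tag{3.6}$$

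We shall place the circles so that, for some $\varepsilon>0$, the following hold.

(A) Points with angles $\theta,\theta'$ on distinct, non-opposite circles of one group have squared distance $1+\varepsilon\sigma_i(\theta-\theta')$, where $i$ is the level of the labels.

(B) Points on opposite circles of one group have squared distance greater than $1+4\varepsilon$.

(C) Points on the same circle, or in different groups, have squared distance less than $1-2\varepsilon$.

*Step 2: the centers.* Write $\mathbb R^{3m/2-1}=\mathbb R^{m-1}\oplus\mathbb R^{m/2}$. In the first summand, let $(e_\alpha)$ be a regular simplex of edge 1 centered at the origin. In the second, let $(\xi_\alpha)$ consist of the basis vectors and their negatives. Arrange that $\xi_\beta=-\xi_\alpha$ when $\beta$ is obtained by changing the first two coordinates of $\alpha$. For $0<t<1$, put
$$z_\alpha(t)=(1-t)e_\alpha+(t-t^2/2)^{1/2}\xi_\alpha.$$
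These $m$ points are affinely independent. Their squared mutual distances equal 1, except that they equal $1+2t-t^2$ when $\xi_\beta=-\xi_\alpha$. Moreover,
$$\|z_\alpha(t)-e_\beta\|^2=\begin{cases}1-t^2/2m,&\alpha\ne\beta,\\ t-t^2/2m,&\alpha=\beta.\end{cases}$$
Both values are less than 1, and $z_\beta(t')\to e_\beta$ as $t'\to0$. Choosing $t_1,\dots,t_T$ to decrease sufficiently fast therefore gives $T$ simplices with all distances between different simplices less than 1.

Any sufficiently small change in the edge lengths of a non-degenerate simplex can be realized by a small motion of its vertices. In each simplex, first add the same small positive amount to every squared distance between opposite labels, keeping the distances between simplices below 1. Then change the squared distances between non-opposite labels of level $i$ to numbers $D_i=1+O(\varepsilon)$, specified below. Call the resulting vertices of a given simplex $z_\alpha$. Their distances depend only on $\alpha+\beta$ modulo 2.

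*Step 3: the planes of the circles.* For a quarter $Q$, let $U_Q$ be the span of the differences of its vertices. It has dimension $m/4-1$. For coefficients with $\sum p_\alpha=\sum q_\beta=0$,
$$\Big\langle\sum p_\alpha z_\alpha,\sum q_\beta z_\beta\Big\rangle=-\tfrac12\sum p_\alpha q_\beta\|z_\alpha-z_\beta\|^2.$$
This identity has two consequences. Distances between two adjacent quarters $Q,Q'$ are constant, so $U_Q\perp U_{Q'}$. For any quarters $Q,Q'$, the sum $\sum_{\beta\in Q'}\|z_\alpha-z_\beta\|^2$ is constant over $\alpha\in Q$, so $U_Q$ is orthogonal to all differences of centroids of quarters.

Let $Q^{\rm op}$ be the quarter opposite to $Q$, and let $U_Q^*$ be the orthogonal complement of $U_Q$ in $U_Q+U_{Q^{\rm op}}$. By affine independence it has dimension $m/4-1$. The preceding observations give:

- $U_Q^*\perp U_{Q'}^*$ when $Q,Q'$ are adjacent;
- $U_Q^*\perp z_\alpha-z_\beta$ when $\alpha\in Q$ and $\beta\notin Q^{\rm op}$.

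The space orthogonal to all edges of the simplex has dimension $m/2$. Decompose it orthogonally as
$$\mathbb R\eta\oplus\mathbb R\tilde\eta\oplus V_{+1}\oplus V_{-1},$$
where $\eta,\tilde\eta$ are unit vectors and $\dim V_{\pm1}=m/4-1$. Put $s_\alpha=(-1)^{\alpha_1+\alpha_2}$. This sign is constant on each quarter and differs between adjacent quarters.

Consider the matrix indexed by $Q$ with zero row sums and with off-diagonal entry $-1-\kappa_i$ for labels of level $i$. It is a weighted graph Laplacian, so it is positive semidefinite of rank at most $m/4-1$. It is therefore the Gram matrix of some vectors $w_\alpha'\in U_Q^*$, and also of some vectors $\tilde w_\alpha'\in V_{s_\alpha}$. Set
$$w_\alpha=s_\alpha\eta+w_\alpha',\qquad\tilde w_\alpha=s_\alpha\tilde\eta+\tilde w_\alpha'.$$
All these vectors have the same squared length $\ell$, which does not depend on $\varepsilon$. Every $w_\alpha$ is orthogonal to every $\tilde w_\beta$. For distinct non-opposite labels of level $i$,
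$$\langle w_\alpha,w_\beta\rangle=\langle\tilde w_\alpha,\tilde w_\beta\rangle=-\kappa_i,\qquad w_\alpha,\ \tilde w_\alpha\perp z_\alpha-z_\beta.$$

Define circle $\alpha$ by
$$x_\alpha(\theta)=z_\alpha+\sqrt{\varepsilon/2}\,(w_\alpha\cos\theta+\tilde w_\alpha\sin\theta).$$
For such labels,
$$\|x_\alpha(\theta)-x_\beta(\theta')\|^2=D_i+\varepsilon\ell+\varepsilon\kappa_i\cos(\theta-\theta').$$
Thus (A) holds with $D_1=1-\varepsilon\ell+3\varepsilon$ and $D_i=1-\varepsilon\ell-\varepsilon\kappa_i\cos\phi_i$ for $i\ge2$. Properties (B) and (C) hold once $\varepsilon$ is small enough.

*Step 4: estimating $H$.* For $-2\le\tau\le4$, the mass of a ball of squared radius $1+\varepsilon\tau$ is continuous in $\tau$ and is the same for all centers in the support. By (3.5), for $\tau\le2$ it equals
$$u=k+\sum_{i=2}^j(L_i-g_i(\tau)).$$
The terms of the sum have a common sign, so
$$|u-k|=\sum_{i=2}^j|L_i-g_i(\tau)|. \tag{3.7}$$
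At $\tau=-2$ the mass is at most $k+L_j-\omega\le k-L$. At $\tau=4$ it is at least $k+m\omega/4\ge k+L$. Hence property (i) of a cluster holds, and every critical pair is of the kind described in (A).

A critical pair of level 1 has $\Delta\le m\omega\le CL_1$ and $u\ge k+L_2$.

Now take a critical pair of level $i\ge2$, with angular separation $\phi\in[0,\pi]$, and put $\tau=\sigma_i(\phi)$. Other groups lie inside both of its balls. The circles of its own group fall into three classes.

- Circles whose labels differ from those of the pair in coordinate 1 lie outside both balls.
- If the first difference is in a coordinate $l$ with $2\le l<i$, the parts of the circle outside the two balls are congruent arcs, one rotated from the other by $\phi$. Their symmetric difference has mass at most $\omega\phi/\pi\le g_i(\tau)$.
- On the remaining circles, each ball omits total mass $\sum_{l\ge i}g_l(\tau)$.

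With (3.7), this gives
$$\Delta\le C(L_i+|u-k|). \tag{3.8}$$
Thus (3.8) holds at every level, and property (ii) follows.

Finally, fix $x$ and let $2\le i<j$. By (3.6), the partners of $x$ of level $i$ with $|\tau|\le2\kappa_{i+1}$ have mass at most 1. They contribute at most 1 to $H$. For the other partners of level $i$, $g_{i+1}(\tau)$ is either 0 or at least $\omega\ge2L_{i+1}$. Then $|u-k|\ge L_{i+1}$ by (3.7). Applying (2.4) and (3.8) at each level,
$$H\le j+C\sqrt{L_j}+C\sum_{i=1}^{j-1}\sqrt{L_i}\,e^{-c_0L_{i+1}^2/2k}.$$
The exponential is at most $e^{-\lambda_{i+1}}=1/\lambda_i$, so each term of the sum is $O(k^{1/4})$. Hence $H\le C\sqrt{L_j}$, and Lemma 2.3 completes the proof. ∎

## 4. Infinite-dimensional values

When the dimension may grow with $k$, the logarithms disappear. All constants in this section are absolute.

### 4.1. Bounds valid in every dimension

**Theorem 4.1.** *There are absolute constants $c>0$ and $k_0$ such that, for every $d$ and every density on $\mathbb R^d$,*
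$$A_k\ge ck^{1/4}\qquad(k_0\le k\le n/8),$$
$$\frac1K\sum_{k=K}^{2K}A_k\ge c\sqrt K\qquad(k_0\le K\le n/16).$$

The uniform law on an interval attains the order of the second bound when $n\ge4K^2$, by the case $j=0$ above. So Schilling's square-root rate can be beaten at a prescribed $k$, but not on average. Both bounds come from the following lemma.

**Lemma 4.1.** *Let $I\subset[0,N]$ be a closed interval of length $W>0$. The set $\mathcal B$ of pairs which meet $I$ and have $\Delta>W/42$ satisfies $M(\mathcal B)\ge W/30$.*

*Proof.* Let $I'$ be the middle third of $I$. Put $w=W/3$ and $\beta=M(\mathcal B)/w$. Choose $x$ from $\mu$, and then choose $y,z$ independently from $\nu/w$ restricted to $\{u(x,\cdot)\in I'\}$. The law of the triple is at most the symmetric measure $\mu\otimes\nu\otimes\nu/w^2$.

Let $E$ be the event that $\Delta(x,y)$ and $\Delta(x,z)$ are both at most $w/14$. Then $P(E)\ge1-2\beta$. On $E$, both $u(y,x)$ and $u(z,x)$ lie in $I$.

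The triangle $xyz$ is almost surely scalene. The vertex opposite its side of middle length lies in the set $S\triangle\bar S$ of that side. Therefore the probability that $E$ occurs and the middle side is $xy$ or $xz$ is at most $2/14$.

Suppose that $E$ occurs and $yz$ is the middle side, say $\|x-y\|<\|y-z\|<\|x-z\|$. Then $u(y,z)\ge u(y,x)$ and $u(z,y)\le u(z,x)$, so $(y,z)$ meets $I$. There are two cases.

- The pair $(y,z)$ lies in $\mathcal B$. Since $x$ lies in $\{u(y,\cdot)\in I\}$, which has mass $3w$, this case has probability at most $3\beta$.
- Otherwise $\Delta(y,z)\le w/14$. Then $u(y,z)$ is within $w/14$ of $I$, and such pairs have $M$-measure at most $4w$. Since $x$ lies in the set $S\triangle\bar S$ of $(y,z)$, this case has probability at most $4/14$.

Altogether $1\le5\beta+6/14$, so $\beta\ge1/10$. ∎

*Proof of Theorem 4.1.* Take $I=[k,k+\sqrt k]$. Lemma 2.1 with $s=1$ gives $\psi\ge ck^{-1/4}$ on $\mathcal B$. The first bound follows from Lemma 4.1 and (2.1).

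Next take $I=[K,2K]$. Each pair in $\mathcal B$ meets $[k-\sqrt k,k+\sqrt k]$ for at least $\sqrt K-1$ integers $k\in I$. For each of these, $\psi_k\ge c$ by Lemma 2.1. Summing (2.1) over $k$ gives $\sum_{k=K}^{2K} A_k\ge cK^{3/2}$. ∎

### 4.2. Attaining the order $k^{1/4}$

Let $h$ be the least integer with $2^{h-2}\sqrt k\ge L$. Take $T$ groups of circles, each group labeled by $\{0,1\}^h$ and each circle carrying uniform mass $\omega$. Define the level of two labels this time as the *last* coordinate in which they differ. Since $2^h=O(\sqrt{\log k})$, we can choose $T$ and $\omega\in[\sqrt k,2\sqrt k]$ with
$$\omega\Big\{(T-1)2^h+1+\sum_{i\le h,\ i\text{ odd}}2^{i-1}\Big\}=k. \tag{4.1}$$

Place the centers by perturbing a regular simplex. Give centers of level $i$ in one group squared distance $1+(-1)^ii\varepsilon$, and centers in different groups squared distance $1-(h+1)\varepsilon$. This is possible for small $\varepsilon$. Let the circles be translates of one circle of squared diameter $\varepsilon/2$, lying in a plane orthogonal to the simplex. The dimension used is $T2^h+1=O(\sqrt k)$.

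Ball masses are continuous in the radius and are the same for all centers in the support. In order of distance, a point sees its own circle, then the other groups, and then the levels
$$\dots,5,3,1,2,4,6,\dots.$$
Level $i$ has mass $2^{i-1}\omega$. By (4.1), the accumulated mass is exactly $k$ between levels 1 and 2. The odd levels have total mass at least $L$, as do the even levels. So property (i) of a cluster holds, and every critical pair lies on two circles of one group.

For a pair of level $i$, the two balls can differ only on the $2^i$ circles of its group that share its label coordinates beyond $i$. Thus $\Delta\le2^i\omega$. If $i\ge3$, the whole of level $i-2$ lies between this pair and the accumulated mass $k$, so $|u-k|\ge2^{i-3}\omega$. At every level, therefore,
$$\Delta\le8(\sqrt k+|u-k|).$$
This gives property (ii), and $H\le Ck^{1/4}$ by (2.4). Lemma 2.3 now yields the following.

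**Theorem 4.2.** *For all large $k$ and all $n\ge k^2$, some continuous density in dimension $O(\sqrt k)$ has $A_k\le Ck^{1/4}$, where $C$ is absolute.*

By Theorem 3.1, this order is not attainable in any fixed dimension.

## 5. Related work and additional results

Reciprocity of nearest neighbors was studied by Clark and Evans (1955). Cox (1981) calculated the mutual neighbor probabilities of a Poisson process for all ranks and dimensions. Schilling (1986) gave the corresponding limits for samples and the large-$k$ results described in Section 1; see also Henze (1987). Schwarz and Tversky (1980) compared reciprocity under several models.

For growing $k$, von Luxburg et al. (2010) showed under regularity conditions on a fixed density that interior degrees in the mutual graph are asymptotic to $k$. Yao (2014) found a sharp rate in the dimension for related Poisson neighbor counts. These results concern a fixed density or a specified model. We know of no earlier determination of the optimal rate in $k$ over all densities.

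The geometry in Section 3 is related to the problem of placing point sets so that distances within each set are long and distances between sets are short. Maehara (1984, 1991) studied this problem through the sphericity of joins and of complete bipartite graphs. A dimension of about $3m/2$ already appears in his upper bound for two sets of $m$ points. Kupavskii and Polyanskii (2017) give a related configuration of two simplices. No novelty is claimed for such configurations themselves. What is added here is that small $A_k$ forces them, and that the dimension which accommodates them also suffices for an optimal density.

One may ask the same extremal question for shared neighbors, and there the answer is elementary. Let $\bar p_{2,k}$ be the average, over $r,s\le k$, of the probability that the $r$th neighbor of $X_1$ is the $s$th neighbor of $X_2$. Schilling found that the limit of $n\bar p_{2,k}$ is $1-1/(2k)$ for $d=1$ and tends to 1 as $d\to\infty$.

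**Proposition 5.1.** *For every $d\ge1$, $k\ge1$ and $n\ge2k+2$, the infimum over continuous densities on $\mathbb R^d$ satisfies*
$$1-\frac1k\le\inf_f\,(n-1)\bar p_{2,k}\le1-\frac1k+\frac{2k+1}n.$$

*Proof.* Let $D$ be the number of points that have $X_1$ among their $k$ nearest neighbors. By exchangeability $ED=k$, and
$$k^2(n-1)\bar p_{2,k}=ED(D-1)=k(k-1)+\operatorname{Var}D.$$
This gives the lower bound.

For the upper bound, take $X_i=e^{tU_i}$ with $U_i$ uniform on $[0,1]$. As $t\to\infty$, consecutive order statistics have ratios greater than 2 with probability tending to one. On that event, each point is closer to every smaller point than to any larger point. All points except the first $k+1$ and the last $k$ are then chosen exactly $k$ times, and none is chosen more than $2k$ times. Hence $\limsup_{t\to\infty}\operatorname{Var}D\le(2k+1)k^2/n$. Embed the line in $\mathbb R^d$ and add sufficiently small Gaussian noise. ∎

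Thus the limiting optimum for shared neighbors is the same in every dimension, whereas the optimal order for mutual neighbors changes at each of the dimensions $3\cdot2^i-1$, $i\ge0$.

## References

CLARK, P. J. AND EVANS, F. C. (1955) On some aspects of spatial pattern in biological populations. *Science* **121**, 397–398.

COX, T. F. (1981) Reflexive nearest neighbours. *Biometrics* **37**, 367–369.

HENZE, N. (1987) On the fraction of random points with specified nearest-neighbour interrelations and degree of attraction. *Adv. Appl. Prob.* **19**, 873–895.

KUPAVSKII, A. B. AND POLYANSKII, A. (2017) Proof of Schur's conjecture in $\mathbb R^d$. *Combinatorica* **37**, 1181–1205.

MAEHARA, H. (1984) On the sphericity for the join of many graphs. *Discrete Math.* **49**, 311–313.

MAEHARA, H. (1991) Dispersed points and geometric embedding of complete bipartite graphs. *Discrete Comput. Geom.* **6**, 57–67.

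MAIER, M., HEIN, M. AND VON LUXBURG, U. (2009) Optimal construction of $k$-nearest-neighbor graphs for identifying noisy clusters. *Theoret. Comput. Sci.* **410**, 1749–1764.

RANKIN, R. A. (1955) The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.* **2**, 139–144.

SCHILLING, M. F. (1986) Mutual and shared neighbor probabilities: finite- and infinite-dimensional results. *Adv. Appl. Prob.* **18**, 388–405.

SCHWARZ, G. AND TVERSKY, A. (1980) On the reciprocity of proximity relations. *J. Math. Psychol.* **22**, 157–175.

VON LUXBURG, U., RADL, A. AND HEIN, M. (2010) Hitting and commute times in large graphs are often misleading. arXiv:1003.1266.

YAO, Y.-C. (2014) Rate of Poisson approximation for nearest neighbor counts in large-dimensional Poisson point processes. *Statist. Probab. Lett.* **92**, 143–147.
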